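# Near-Optimal Private Means on Every Bounded Euclidean Domain under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In private $k$-means clustering, the ambient dimension enters the error when the cluster means are released. Balcan et al. (2017) showed that sparsity can take its place. We determine what takes its place for an arbitrary data domain. For every bounded $K\subset\mathbb R^d$, every $\epsilon\le 1$ and every $n\ge 2/\epsilon$, we give a geometric formula for the least worst-case root-mean-square Euclidean error with which the mean of $n$ points of $K$ can be released under $\epsilon^2/2$-zero-concentrated differential privacy. The formula is correct within a factor $O(\log^{3/2}(\epsilon n))$, independent of $d$ and $|K|$. It measures how well $K$ can be covered by parallel flats. The upper bound adds Gaussian noise once, to the sum of a fixed feature map. The lower bound rests on an inverse theorem for compressing a sum of independent random vectors.

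## 1. Introduction

A standard approach to private $k$-means in high dimension is to partition a low-dimensional projection of the data and then release a noisy mean of each part. The second step accounts for the polynomial dependence on $d$. Balcan et al. (2017, Theorem 11) observed that for $s$-sparse points its cost can be reduced to $\mathrm{poly}(s,\log d)$. Sparsity is only one kind of structure, which suggests a general question:

> Given a set $K$ known to contain the data, how accurately can the mean of $n$ points be released privately?

The same question asks for the optimal squared error of an arbitrary workload of linear queries. In that form it has been studied since Hardt & Talwar (2010). Near-optimal answers are known when $n$ is large, when $\log|K|$ is small, or when only constant accuracy is required. We answer it for all bounded domains and all nontrivial sample sizes under concentrated differential privacy.

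Call an algorithm $\mathcal M$ on $K^n$ **$\epsilon$-CDP** if the Rényi divergences satisfy $D_\alpha(\mathcal M(X)\|\mathcal M(X'))\le\alpha\epsilon^2/2$ for all $\alpha>1$ and all $X,X'$ differing in one record. This is $\epsilon^2/2$-zCDP in the sense of Bun & Steinke (2016). We work with sums and define

$$\mathsf{Err}(K,n,\epsilon)=\inf_{\mathcal M\ \epsilon\text{-CDP}}\ \sup_{X\in K^n}\Big(\mathbb E\Big\|\mathcal M(X)-\sum_{i=1}^n x_i\Big\|^2\Big)^{1/2}.$$

The optimal error for the mean is $\mathsf{Err}/n$. The optimal expected additive loss for 1-means is $\mathsf{Err}^2/n$.

Let $\operatorname{rad}_K(m,N)$ be the least radius with which $N$ parallel flats of dimension less than $m$ cover $K$:

$$\operatorname{rad}_K(m,N)=\inf_{\dim F<m,\ |\mathcal C|\le N}\ \sup_{x\in K}\operatorname{dist}(x,F+\mathcal C).$$

Here $F$ is a linear subspace and $\mathcal C\subset\mathbb R^d$ is finite. Put

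$$\Psi(K,t)=\max_{m\in\mathbb N,\ 1\le m\le t^2}\ \sqrt m\cdot\operatorname{rad}_K\big(m,\ e^{m^2/t^2}\big).$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $K\subset\mathbb R^d$ be bounded and nonempty, let $0<\epsilon\le1$ and $t=\epsilon n\ge2$, and put $\ell=\log_2t$. Then*

$$c\,\ell^{-1/4}\,\frac{\Psi(K,t)}{\epsilon}\ \le\ \mathsf{Err}(K,n,\epsilon)\ \le\ C\,\ell^{5/4}\,\frac{\Psi(K,t)}{\epsilon}.$$

The upper bound releases a single noisy sum $\sum_i\phi(x_i)+\text{Gaussian noise}$, for a map $\phi$ fixed in advance, and then post-processes it. So on no domain can adaptivity, private selection or any other CDP technique improve the worst-case error by more than $O(\ell^{3/2})$. For finite $K$, an algorithm within this factor of optimal can be constructed and run in randomized time $\mathrm{poly}(|K|,d,n)$.

The main work is the lower bound. We show that there are essentially only two ways to compress a sum of i.i.d. vectors: compress each summand, or use a low-dimensional subspace (Theorem 4).

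**Scope:** The theorem concerns Euclidean error and CDP. It also holds for $\epsilon$-Gaussian differential privacy (Dong et al., 2022), which implies $\epsilon$-CDP and which our algorithm satisfies. For pure privacy, the setting of Balcan et al., only the lower bound transfers. For $(\epsilon,\delta)$-privacy only the upper bound transfers, after the usual conversion. The lower bound fails there: if $K$ is an orthonormal basis of a space of very large dimension, then $\Psi=\Omega(t)$, while thresholded histograms (Korolova et al., 2009) do much better.

## 2. Related Work

**Private Clustering:** The bounds of Balcan et al. (2017) for the Euclidean ball have been improved considerably (Ghazi et al., 2020; Dupré la Tour et al., 2024). Peter et al. (2024) proved lower bounds that are tight for constant approximation ratios. Ghazi et al. (2024) obtained near-optimal rates for the mean of sparse vectors. Each of these results concerns a particular domain.

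**Optimality for a Given Domain:** For large datasets, near-optimal algorithms were given by Hardt & Talwar (2010) and Bhaskara et al. (2012) for pure privacy, and by Nikolov et al. (2013) and Edmonds et al. (2020) for approximate privacy. Nikolov & Tang (2024) treated unbiased algorithms.

For general $n$, Nikolov et al. (2013) introduced the projection mechanism. Nikolov (2015) improved its ratio to the optimal $(\epsilon,\delta)$-private error to $O(\log n\cdot(\log|K|\log(1/\delta))^{1/4})$. For sparse vectors or a discretized ball, $\log|K|$ is at least linear in $s$ or $d$, so this ratio is polynomial in the parameters of interest.

The closest work is that of Błasiok et al. (2019), who combined projection with chaining and compared against all CDP algorithms, as we do. Their sample complexity bounds match at constant accuracy and separate polynomially as the error shrinks. Other geometric lower bounds are due to Kattis & Nikolov (2017) and Lyu & Talwar (2025). To our knowledge, no earlier result determines $\mathsf{Err}$ for all $K$ and $n$ even within a factor $\mathrm{polylog}(nd)$.

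**Techniques:** Our algorithm combines the subspace step and projection of Nikolov et al. (2013) with the chaining of Błasiok et al. (2019). The lower bound starts from the mutual information bound of Bun & Steinke (2016). Conditioning on Gaussian observations until correlations stabilize is an idea from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022) and correlation rounding (Raghavendra & Tan, 2012). We bound correlation by information as in Russo & Zou (2016). Milman & Szarek (2000) proved covering estimates for convex hulls in a spirit similar to Theorem 4.

## 3. Why the Known Lower Bounds Fall Short

Two parts of the range of $m$ in $\Psi$ are familiar. When $m\le t/2$, only one flat is allowed and $\operatorname{rad}_K$ is a Kolmogorov width. These terms correspond to the spectral lower bound of Nikolov et al. (2013). When $m\approx t^2$, the dimension is comparable to the logarithm of the number of flats. This term corresponds to the packing bound of Błasiok et al. (2019).

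The intermediate terms are needed already for sparse data. Let $K$ be the set of $s$-sparse vectors in the unit ball, with $s=t$ and $d=t^2$. The one-flat terms are at most $\sqrt t$. An $r$-packing of size $N$ satisfies $r\sqrt{\ln N}=O(\sqrt{t\log t})$. Yet $\Psi=\Omega(t^{3/4})$ by Theorem 7.

One might hope to obtain the intermediate terms by counting the possible sums. But a CDP algorithm can distinguish very many datasets if they form an error-correcting code. If the code has Hamming distance $n/2$, the scores $(n/4-\operatorname{dist}(X,X^*))_+$ of the codewords $X^*$ have joint $\ell_2$-sensitivity at most $\sqrt2$. After adding Gaussian noise, one can still identify a codeword among $e^{\Omega(t^2)}$.

We therefore use independent records, each repeated several times. A CDP algorithm reveals little information about such data, so an accurate one compresses their sum. The task is to deduce from this a cover of $K$ itself.

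## 4. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathsf I$ for mutual information in nats, and $g,G$ for standard Gaussian vectors. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{y\in S}\langle g,y\rangle$. For symmetric $B$, the sum of its positive eigenvalues is

$$\operatorname{tr}B_+=\max_{0\preceq H\preceq I}\operatorname{tr}(HB).$$

This quantity is monotone and subadditive in $B$.

We use three facts about CDP.

- **(P1)** An $\epsilon$-CDP algorithm is $M\epsilon$-CDP with respect to changes of $M$ records. Adding $N(0,(\Delta/\epsilon)^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\epsilon$-CDP. Post-processing and mixtures preserve $\epsilon$-CDP (Bun & Steinke, 2016).
- **(P2)** If $\mathcal M$ is 2-CDP, $X,X'$ are neighbors and $\varphi\ge0$, then $\mathbb E\varphi(\mathcal M(X))\le e^2(\mathbb E\varphi(\mathcal M(X'))^2)^{1/2}$. This is Cauchy–Schwarz with $D_2\le4$.
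- **(P3)** If $Y$ is a $\sqrt L$-CDP function of independent $x_1,\dots,x_k$, then $\mathsf I(x_1,\dots,x_k;Y)\le\sum_i\mathsf I(x_i;Y\mid x_{-i})\le kL/2$.

We also use three standard inequalities.

- **Donsker–Varadhan:** $\mathbb E_P\varphi\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^{\varphi}$.
- **Sudakov** (see Vershynin, 2018): for every $\beta>0$, a bounded set $S$ can be covered by at most $e^{\beta^2}$ balls of radius $Cw(S)/\beta$.
- **Ricard & Xu (2016):** let $1<p\le2$, and for a random matrix $B$ put $\|B\|_p=(\mathbb E\operatorname{tr}|B|^p)^{1/p}$. Every conditional expectation $B'$ of $B$ satisfies $\|B'\|_p^2+(p-1)\|B-B'\|_p^2\le\|B\|_p^2$.

## 5. Private Means from Covers by Flats

Let $J=\lfloor\log_2t^2\rfloor$. Suppose that for some $R>0$ and each $0\le j\le J$ we have a subspace $F_j$ and a set $\mathcal C_j$ with

$$\dim F_j<2^j,\qquad|\mathcal C_j|\le e^{4^j/t^2},\qquad\sup_{x\in K}\operatorname{dist}(x,F_j+\mathcal C_j)\le r_j:=R\,2^{-j/2}.$$

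Unless $K$ is a single point, such covers exist with $R=2\Psi(K,t)$. Since $t\ge2$, we have $F_0=\{0\}$ and $\mathcal C_0=\{c_0\}$.

Let $Q_j$ be the orthogonal projection onto $(F_0+\dots+F_j)^\perp$. For $x\in K$ fix $c_j(x)\in\mathcal C_j$ such that $u_j(x)=Q_j(x-c_j(x))$ has norm at most $r_j$. For $1\le j\le J$ set

$$a_j(x)=(Q_{j-1}-Q_j)u_{j-1}(x),\qquad b_j(x)=Q_j(c_j(x)-c_{j-1}(x))=Q_ju_{j-1}(x)-u_j(x).$$

Then $u_{j-1}-u_j=a_j+b_j$, so

$$x=c_0+\sum_{j=1}^J\big(a_j(x)+b_j(x)\big)+u_J(x).\tag{1}$$

The vector $a_j(x)$ has norm at most $r_{j-1}$ and lies in the range of $Q_{j-1}-Q_j$, which has dimension less than $2^j$. The vector $b_j(x)$ has norm at most $2r_{j-1}$ and takes at most $e^{2\cdot4^j/t^2}$ values.

**Algorithm 1.** Let $\varsigma=\sqrt{8J}/\epsilon$.

1. For each $j$, add Gaussian noise of standard deviation $\varsigma r_{j-1}$ to $\sum_ia_j(x_i)$, within the range of $Q_{j-1}-Q_j$. Call the result $\hat a_j$.
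2. For each $j$, add $\zeta_j\sim N(0,(2\varsigma r_{j-1})^2I)$ to $\sum_ib_j(x_i)$. Let $\hat b_j$ be the nearest point of $n\cdot\operatorname{conv}b_j(K)$ to the result.
3. Output $nc_0+\sum_j(\hat a_j+\hat b_j)$.

**Theorem 2.** *Algorithm 1 is $\epsilon$-CDP.*

*Proof.* The feature map $\phi=(a_j/r_{j-1},\ b_j/(2r_{j-1}))_{j=1}^J$ has norm at most $\sqrt{2J}$. Hence $\sum_i\phi(x_i)$ has sensitivity at most $\sqrt{8J}$. The algorithm adds Gaussian noise of standard deviation $\varsigma$ to this sum and post-processes the result. □

**Theorem 3.** *On every dataset in $K^n$, Algorithm 1 has root-mean-square error at most $C\ell^{5/4}R/\epsilon$.*

*Proof.* We bound the three kinds of terms in (1), using $2^jr_{j-1}^2=2R^2$. The noises in Step 1 are independent and centered. Their total mean square is at most $2J\varsigma^2R^2=16J^2R^2/\epsilon^2$.

For Step 2, let $b=\sum_ib_j(x_i)$, a point of the convex set onto which we project. The optimality condition for the projection gives $\|\hat b_j-b\|^2\le\langle\zeta_j,\hat b_j-b\rangle$. Therefore

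$$\mathbb E\|\hat b_j-b\|^2\le n\,\mathbb E\max_{y\in b_j(K)}\langle\zeta_j,y\rangle\le n\cdot4\varsigma r_{j-1}^2\cdot\frac{2\cdot2^j}{t}=\frac{16\sqrt{8J}\,R^2}{\epsilon^2}.$$

By the triangle inequality, these $J$ errors contribute $O(J^{5/4}R/\epsilon)$. Finally, $\|\sum_iu_J(x_i)\|\le nr_J\le\sqrt2R/\epsilon$. The claim follows since $J\le2\ell$. □

This proves the upper bound in Theorem 1.

## 6. Compressing a Sum of Independent Vectors

In this section $x$ is a random vector with finite support of diameter at most 1. *Side information* is any random variable $z$ jointly distributed with $x$. We say that $z'$ *refines* $z$ if $z$ is a function of $z'$. For an orthogonal projection $Q$, let

$$V(Q,z)=\mathbb E\|Q(x-\mathbb E[x\mid z])\|^2.$$

This is the variance left after revealing $z$ and discarding the kernel of $Q$. Fix $\gamma=1/1600$.

**Theorem 4.** *Let $k\ge1$ be an integer, let $L\ge1$ and $0<v\le1$, and suppose $V(Q,z)\le v$. Let $x_1,\dots,x_k$ be independent copies of $x$, and suppose a random vector $Y$ satisfies*

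$$\mathsf I(x_1,\dots,x_k;Y)\le kL,\qquad\mathbb E\Big\|Y-\sum_ix_i\Big\|^2\le\gamma kv.$$

*Then there are an orthogonal projection $Q'\preceq Q$ and a refinement $z'$ of $z$ such that*

$$\operatorname{rank}(Q-Q')\le\frac{kL}{\gamma},\qquad\mathsf I(x;z'\mid z)\le CL\ln\frac{kL}{\gamma v},\qquad V(Q',z')\le\frac v2.$$

*Proof.* Put

$$\sigma^2=\gamma v/L,\qquad\tau=\sigma^2/k,\qquad q=\ln(1/\tau)\ge1,\qquad T=\lceil3e^2q/\gamma^2\rceil.$$

The covariance of $Q(x-\mathbb E[x\mid z])$ has at most $v/\tau=kL/\gamma$ eigenvalues above $\tau$. Remove their eigenspaces from $Q$ to obtain $Q'$. Then $\bar x=Q'(x-\mathbb E[x\mid z])$ satisfies

$$\|\bar x\|\le1,\qquad\mathbb E\|\bar x\|^2\le v,\qquad\mathbb E\,\bar x\bar x^\top\preceq\tau I.$$

With independent Gaussians $g_1,\dots,g_T$, define $z_\nu=(z,\ \bar x+\sigma g_1,\dots,\bar x+\sigma g_\nu)$ and $z'=z_T$. Comparing the observations with pure noise gives $\mathsf I(x;z'\mid z)\le Tv/(2\sigma^2)\le CLq$.

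It remains to show $V(Q',z_T)\le v/2$. Suppose not. We find a time at which one more observation barely changes the conditional moments. We then compare the sum of the residuals at that time with a Gaussian, and show that it cannot be compressed.

**Step 1: a stable time.** Consider the martingales $\mu_\nu=\mathbb E[\bar x\mid z_\nu]$ and $\Sigma_\nu=\mathbb E[\bar x\bar x^\top\mid z_\nu]$. Write $\delta_\nu=\mu_{\nu+1}-\mu_\nu$ and $\Delta_\nu=\Sigma_{\nu+1}-\Sigma_\nu$, and let $p=1+1/q$. Orthogonality and the Ricard–Xu inequality give

$$\sum_{\nu<T}\mathbb E\|\delta_\nu\|^2\le v,\qquad\sum_{\nu<T}\|\Delta_\nu\|_p^2\le q\,\|\bar x\bar x^\top\|_p^2\le q\,v^{2/p}.$$

So some $\nu<T$ satisfies both $\mathbb E\|\delta_\nu\|^2\le3v/T$ and $\|\Delta_\nu\|_p^p\le(3q/T)^{p/2}v\le\gamma v/e$. Every number $a>\tau$ satisfies $a\le\tau^{1-p}a^p=e\,a^p$. Hence

$$\mathbb E\|\delta_\nu\|^2\le\gamma^2v,\qquad\mathbb E\operatorname{tr}(\Delta_\nu-\tau I)_+\le\gamma v.\tag{2}$$

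Fix this $\nu$. Set $u=\bar x-\mu_\nu=Q'(x-\mathbb E[x\mid z_\nu])$ and $\Gamma=\mathbb E[uu^\top\mid z_\nu]$. Then $v/2<\mathbb E\|u\|^2\le v$ and $\mathbb E\Gamma\preceq\tau I$. We draw two consequences from (2).

First, let $0\preceq H\preceq I$ be any function of $z_\nu$, of $u+\sigma g_{\nu+1}$, and of independent randomness. We have

$$\mathbb E[uu^\top\mid z_{\nu+1}]=\Gamma+\Delta_\nu-\delta_\nu\mu_\nu^\top-\mu_\nu\delta_\nu^\top,$$

and $\mathbb E\|\delta_\nu\|\|\mu_\nu\|\le\gamma v$ by Cauchy–Schwarz. It follows that

$$\mathbb E\,u^\top Hu\le\mathbb E\operatorname{tr}\big(H(\Gamma+\tau I)\big)+3\gamma v.\tag{3}$$

Second, independent copies $\Gamma_1,\dots,\Gamma_k$ of $\Gamma$ satisfy

$$\mathbb E\operatorname{tr}\Big(\sum_i\Gamma_i-2\sigma^2I\Big)_+\le2\gamma kv.\tag{4}$$

To prove (4), split $\Gamma=\Gamma^\sharp+\Gamma^\flat$, where $\Gamma^\sharp=\Gamma^2(\Gamma+\sigma^2I)^{-1}$. Both parts are positive semidefinite, and $(\Gamma^\flat)^2\preceq\sigma^2\Gamma^\sharp$. Given $z_\nu$, the best linear estimate of $u$ from $u+\sigma g_{\nu+1}$ lowers the mean square error by $\operatorname{tr}\Gamma^\sharp$. The conditional mean does at least as well, so $\mathbb E\operatorname{tr}\Gamma^\sharp\le\mathbb E\|\delta_\nu\|^2\le\gamma v$.

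The matrix $B=\sum_i\Gamma_i^\flat$ has $\mathbb EB\preceq\sigma^2I$. Since $(a-\sigma^2)_+\le a^2/(4\sigma^2)$ for all real $a$,

$$\mathbb E\operatorname{tr}(B-2\sigma^2I)_+\le\frac{\mathbb E\|B-\mathbb EB\|_F^2}{4\sigma^2}\le\frac{k\,\mathbb E\operatorname{tr}\big((\Gamma^\flat)^2\big)}{4\sigma^2}\le\frac{\gamma kv}4.$$

Adding the traces of the $\Gamma_i^\sharp$ proves (4).

**Step 2: comparison with a Gaussian.** Generate side information $z_\nu^{(i)}$ from each $x_i$, using fresh randomness. Let $\omega=(z_\nu^{(1)},\dots,z_\nu^{(k)})$, and let $u_i,\Gamma_i$ be the corresponding copies of $u,\Gamma$. Given $\omega$, the $u_i$ are independent and centered. Take independent uniform $\xi_1,\dots,\xi_k\in[0,1]$ and put $U=\sum_i\xi_iu_i$.

Let $f=f_\omega$ be convex with 1-Lipschitz gradient, with at most quadratic growth uniformly in $\omega$. We claim that

$$\mathbb Ef(U)\le\mathbb Ef(2\sigma G)+\tfrac54\gamma kv.\tag{5}$$

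Convolving $f$ with a Gaussian of vanishing variance changes it by a uniformly vanishing amount, so we may assume that $f$ is smooth. For $\theta\in[0,1]$ let

$$W_\theta=\sqrt\theta\,U+\sigma\sqrt{4-3\theta}\,G,\qquad H=\nabla^2f(W_\theta).$$

Then $0\preceq H\preceq I$. Gaussian integration by parts gives

$$\frac{d}{d\theta}\mathbb Ef(W_\theta)=\frac1{2\sqrt\theta}\sum_i\mathbb E\big[\xi_i\langle u_i,\nabla f(W_\theta)\rangle\big]-\frac{3\sigma^2}2\,\mathbb E\operatorname{tr}H.$$

View $\langle u_i,\nabla f(W_\theta)\rangle$ as a function $\chi(\xi_i)$. Its derivative is $\sqrt\theta\,u_i^\top Hu_i\ge0$. Also $\mathbb E\chi(0)=0$, because $W_\theta$ does not involve $u_i$ when $\xi_i=0$. The identity

$$\int_0^1\xi\,\chi(\xi)\,d\xi=\frac{\chi(0)}2+\int_0^1\frac{1-\xi^2}2\,\chi'(\xi)\,d\xi$$

therefore yields

$$\frac{d}{d\theta}\mathbb Ef(W_\theta)\le\frac14\sum_i\mathbb E\,u_i^\top Hu_i-\frac{3\sigma^2}2\,\mathbb E\operatorname{tr}H.$$

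Fix $i$. The joint law of $(u_i,\omega,W_\theta)$ is unchanged if $W_\theta$ is replaced by

$$\sqrt\theta\,\xi_i(u_i+\sigma g)+\sqrt\theta\sum_{i'\ne i}\xi_{i'}u_{i'}+\sigma\sqrt{4-3\theta-\theta\xi_i^2}\;G$$

for an independent $g$. In this representation $H$ is a function of $z_\nu^{(i)}$, of $u_i+\sigma g$, and of independent randomness, so (3) applies. Summing over $i$ and using (4),

$$\sum_i\mathbb E\,u_i^\top Hu_i\le\mathbb E\operatorname{tr}\Big(H\Big(\sum_i\Gamma_i+\sigma^2I\Big)\Big)+3\gamma kv\le3\sigma^2\,\mathbb E\operatorname{tr}H+5\gamma kv.$$

So the derivative is at most $\frac54\gamma kv$. We have $W_0=2\sigma G$, and $\mathbb Ef(U)\le\mathbb Ef(W_1)$ by Jensen's inequality. This proves (5).

**Step 3: the contradiction.** Let $Z=Q'\big(Y-\sum_i\mathbb E[x_i\mid\omega]\big)$. Then $\mathbb E\|Z-\sum_iu_i\|^2\le\gamma kv$, and hence $\mathbb E\|Z\|^2\le2kv$. Since $\mathbb E\|U\|^2\le kv$,

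$$\mathbb E\langle U,Z\rangle\ge\tfrac12k\,\mathbb E\|u\|^2-\sqrt\gamma\,kv>\big(\tfrac14-\sqrt\gamma\big)kv.\tag{6}$$

Because $\omega$ and $Y$ are independent given the $x_i$, we also have $\mathsf I(x_1,\dots,x_k;Z\mid\omega)\le kL$.

Given $\omega$, let $Z'$ have the conditional law of $Z$, and define

$$\psi(y)=\sigma^2\ln\mathbb E_{Z'}\exp\Big(\frac{\sqrt\gamma\langle y,Z'\rangle-2\gamma\|Z'\|^2}{\sigma^2}\Big),\qquad f(y)=\min_{y'}\Big[\psi(y')+\tfrac12\|y-y'\|^2\Big].$$

The function $\psi$ is convex and at most $\|y\|^2/8$. By Jensen's inequality it lies above an affine function. The coefficients of that function are bounded uniformly in $\omega$, since $x$ has finite support. So the Moreau envelope $f$ meets the conditions of Step 2.

Jensen's inequality in $G$ gives $\mathbb Ef(2\sigma G)\le\mathbb E\psi(2\sigma G)\le0$. Thus $\mathbb Ef(U)\le\frac54\gamma kv$ by (5).

Let $U'$ attain the minimum defining $f(U)$. Apply Donsker–Varadhan to the law of $Z$ given $\omega$, the $x_i$ and the $\xi_i$, against its law given $\omega$ alone. After averaging,

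$$\mathbb E\big[\sqrt\gamma\langle U',Z\rangle-2\gamma\|Z\|^2\big]\le\sigma^2kL+\mathbb E\psi(U').$$

Add the inequality $\sqrt\gamma\langle U-U',Z\rangle\le\frac12\|U-U'\|^2+\frac\gamma2\|Z\|^2$, and recall that $\sigma^2L=\gamma v$. We obtain

$$\sqrt\gamma\,\mathbb E\langle U,Z\rangle\le\gamma kv+\mathbb Ef(U)+\tfrac52\gamma\,\mathbb E\|Z\|^2\le\tfrac{29}4\gamma kv.$$

Together with (6), this gives $\sqrt\gamma>1/33$. But $\sqrt\gamma=1/40$. □

When $Y$ is private with a constant parameter, no side information is needed. The next lemma plays the role of the known spectral lower bound.

**Lemma 1.** *Let $z$ be constant and $V(Q,z)\le v$, where $v>0$. Suppose $Y$ is a 2-CDP function of independent copies $x_1,\dots,x_k$ of $x$, and $\mathbb E\|Y-\sum_ix_i\|^2\le\gamma kv$. Then some orthogonal projection $Q'\preceq Q$ satisfies $\operatorname{rank}(Q-Q')\le k/\gamma$ and $V(Q',z)\le v/2$.*

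*Proof.* Obtain $Q'$ by removing the eigenspaces of the covariance of $Qx$ with eigenvalue above $\gamma v/k$. Let $u_i=Q'(x_i-\mathbb Ex)$ and $Z=Q'(Y-k\,\mathbb Ex)$. As before, $\mathbb E\|Z\|^2\le2kv$.

Let $Z^{(i)}$ be computed with $x_i$ replaced by a fresh copy. It has the law of $Z$ and is independent of $u_i$. By (P2),

$$\mathbb E\langle u_i,Z\rangle\le e^2\big(\mathbb E\langle u_i,Z^{(i)}\rangle^2\big)^{1/2}\le e^2\sqrt{(\gamma v/k)\cdot2kv}\le11\sqrt\gamma\,v.$$

On the other hand, $\sum_i\mathbb E\langle u_i,Z\rangle\ge kV(Q',z)-\sqrt\gamma\,kv$. Hence $V(Q',z)\le12\sqrt\gamma\,v\le v/2$. □

## 7. From a Private Algorithm to a Cover

It suffices to prove the lower bound for finite $K$. Indeed, passing to a finite $\delta$-net inside $K$ cannot increase $\mathsf{Err}$, and it lowers $\Psi$ by at most $t\delta$. The case of a single point is trivial. After translating and scaling, assume that $0\in K$ and that $K$ has diameter 1.

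Let $M_0=\lceil1/\epsilon\rceil\le2/\epsilon\le n$. There are two datasets that differ in $M_0$ records and whose sums are at distance $M_0$. Apply (P1) and (P2), with $\varphi$ the distance to the second sum. This gives $M_0-\mathsf{Err}\le e^2\,\mathsf{Err}$, so $\mathsf{Err}\ge1/(9\epsilon)$.

Put $\eta=9\epsilon\,\mathsf{Err}\ge1$, and fix an $\epsilon$-CDP algorithm $\mathcal M$ with error at most $\eta/\epsilon$. For $j\ge0$ let

$$v_j=2^{-j},\qquad m_j=\frac{\eta^2}{\gamma v_j}.$$

We first treat one distribution on $K$ at a time.

**Lemma 2.** *Let $x$ have any distribution on $K$, and let $J\ge0$ satisfy $m_J\le t^2/2$. There are orthogonal projections $I=Q_0\succeq\dots\succeq Q_J$ and successive refinements $z_0,\dots,z_J$, with $z_0$ constant, such that for all $j\le J$,*

$$V(Q_j,z_j)\le v_j,\qquad\operatorname{rank}(I-Q_j)\le8m_j/\gamma,\qquad\mathsf I(x;z_j)\le C\ell\,m_j^2/t^2.$$

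*Proof.* Given integers $k,M$ with $kM\le n$, draw independent copies $x_1,\dots,x_k$ of $x$. Run $\mathcal M$ on $M$ repetitions of each, padded with zeros, and divide the output by $M$. Call the result $Y$, and put $L=(\epsilon M)^2$.

By (P1), $Y$ is $\sqrt L$-CDP in $x_1,\dots,x_k$. By (P3), it carries at most $kL$ nats about them. Its mean square error for $\sum_ix_i$ is at most $\eta^2/L$. This is at most $\gamma kv_j$ whenever $kL\ge m_j$.

The claims hold for $j=0$. For $j<J$ we pass to $j+1$ in one of two ways.

- **If $m_j\le t/4$,** take $M=M_0$ and $k=\lceil m_j\rceil\le2m_j$. Then $kM\le n$, $1\le L\le4$ and $kL\ge m_j$. All earlier steps were of this kind, so $z_j$ is constant. Apply Lemma 1 and keep $z_{j+1}$ constant.
- **If $t/4<m_j\le t^2/4$,** take $M=\lceil4m_j/(\epsilon t)\rceil$ and $k=\lfloor n/M\rfloor$. The number inside the ceiling lies in $(1,n]$. So $M\le n$, $M\le8m_j/(\epsilon t)$ and $k\ge n/(2M)$. It follows that $1\le L\le64m_j^2/t^2$ and $2m_j\le kL\le8m_j$. Apply Theorem 4. Since $kL/(\gamma v_j)\le8m_j^2\le t^4$, the added information is at most $C\ell m_j^2/t^2$.

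In both cases the rank removed is at most $8m_j/\gamma$. Summing the geometric series gives the stated bounds. □

To pass from distributions to the whole domain, we use a convex relaxation of covering by flats. Fix an integer $1\le m\le t^2$. Call $(A,h)$ *feasible* if $0\preceq A\preceq I$, $\operatorname{tr}A\le m/4$, and $h$ maps $K$ into the unit ball. Define

$$\Phi_m(A,h)=\max_{x\in K}\|(I-A)x-h(x)\|+\frac tm\,w(h(K)).$$

**Lemma 3.** *Some feasible pair satisfies $\Phi_m(A,h)\le C\eta\,\ell^{1/4}/\sqrt m$.*

*Proof.* Let $m^*=\gamma m/(32\sqrt\ell)$. If $m_0>m^*$, then $1\le C\eta\ell^{1/4}/\sqrt m$, and $A=0$, $h=0$ suffices. Otherwise let $J$ be the largest index with $m_J\le m^*$. Then $m_J>m^*/2$, so $\sqrt{v_J}\le C\eta\ell^{1/4}/\sqrt m$. It is enough to achieve $\Phi_m\le C\sqrt{v_J}$.

Consider triples $(A,h,b)$ in which $(A,h)$ is feasible, $b:K\to[0,\infty)$, and

$$\mathbb E_g\max_{x\in K}\big[\langle g,h(x)\rangle-b(x)\big]\le0.\tag{7}$$

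These triples form a convex set. For each $x$, the quantity

$$\operatorname{cost}(x)=\|(I-A)x-h(x)\|+\frac tm\,b(x)$$

is a nonnegative convex function of the triple. Condition (7) implies $w(h(K))\le\max_xb(x)$, and therefore $\Phi_m(A,h)\le2\max_x\operatorname{cost}(x)$.

Let $x\sim P$, where $P$ has full support on $K$, and apply Lemma 2. Put $A=I-Q_J$, so that $\operatorname{tr}A\le8m^*/\gamma\le m/4$. Define

$$D_j=Q_J\big(\mathbb E[x\mid z_j]-\mathbb E[x\mid z_{j-1}]\big),\qquad h(x)=\mathbb E\big[Q_J\,\mathbb E[x\mid z_J]\ \big|\ x\big].$$

Then $\|h(x)\|\le1$ and $h(x)=Q_J\mathbb Ex+\sum_{j=1}^J\mathbb E[D_j\mid x]$. Jensen's inequality gives $\mathbb E\|Q_Jx-h(x)\|\le\sqrt{v_J}$ and $\mathbb E\|D_j\|^2\le v_{j-1}$.

With $\lambda_j=\sqrt\ell\,m_j/(t\sqrt{v_j})$, set

$$b_j(x)=\frac{\lambda_j}2\,\mathbb E\big[\|D_j\|^2\mid x\big]+\frac1{\lambda_j}\mathrm{KL}\big(P_{z_j\mid x}\,\|\,P_{z_j}\big),\qquad b=\sum_{j=1}^Jb_j.$$

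Since $D_j$ is a function of $z_j$, Donsker–Varadhan gives, for all $g$ and $x$,

$$\langle g,\mathbb E[D_j\mid x]\rangle-b_j(x)\le\frac1{\lambda_j}\ln\mathbb E_{z_j}\exp\Big(\lambda_j\langle g,D_j\rangle-\frac{\lambda_j^2}2\|D_j\|^2\Big).$$

The right side does not depend on $x$, and its mean over $g$ is at most zero by Jensen's inequality. Summing over $j$ proves (7). Moreover,

$$\mathbb E\,b(x)\le\frac{C\sqrt\ell}t\sum_{j=1}^Jm_j\sqrt{v_j}\le\frac{C\sqrt\ell\,m_J}t\sqrt{v_J}\le\frac{Cm}t\sqrt{v_J}.$$

So there is an absolute constant $C_1$ such that every full-support $P$ admits a triple with $\mathbb E_P\operatorname{cost}\le C_1\sqrt{v_J}$.

Suppose that no triple has $\max_x\operatorname{cost}(x)<2C_1\sqrt{v_J}$. The vectors in $\mathbb R^K$ that dominate some cost vector form a convex set. Separating it from the open set of vectors with all coordinates below $2C_1\sqrt{v_J}$ gives a distribution under which every triple has mean cost at least $2C_1\sqrt{v_J}$. Mix this distribution with the uniform one, with weights $3/4$ and $1/4$. The mixture has full support and contradicts the previous paragraph. □

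**Lemma 4.** *Let $(A,h)$ be feasible, and let $F$ be spanned by the eigenvectors of $A$ with eigenvalue above $1/2$. Then $\dim F<m$, and $K$ lies within distance $C\,\Phi_m(A,h)$ of at most $e^{m^2/t^2}$ translates of $F$.*

*Proof.* We have $\dim F\le2\operatorname{tr}A\le m/2$. By Sudakov's inequality with $\beta=m/t$, the set $h(K)$ lies within distance $C\Phi_m$ of a set $\mathcal C$ of at most $e^{m^2/t^2}$ points. The same then holds for $(I-A)K$, with a larger constant.

Let $B$ act as $(I-A)^{-1}$ on $F^\perp$ and as zero on $F$. Then $\|B\|\le2$, and $B(I-A)$ is the orthogonal projection onto $F^\perp$. So $K$ lies within distance $C\Phi_m$ of $F+B\mathcal C$. □

Lemmas 3 and 4 give $\sqrt m\,\operatorname{rad}_K(m,e^{m^2/t^2})\le C\eta\ell^{1/4}$ for every $m\le t^2$. Hence $\Psi(K,t)\le C\ell^{1/4}\epsilon\,\mathsf{Err}(K,n,\epsilon)$. This completes the proof of Theorem 1.

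## 8. Extensions

### 8.1. Running Time

**Theorem 5.** *Let $K$ be finite and given explicitly, with $\epsilon\le1$ and $\epsilon n\ge2$. A randomized procedure that does not read the data produces, with probability at least $0.99$, covers for which Algorithm 1 has error at most $C\ell^{3/2}\,\mathsf{Err}(K,n,\epsilon)$. The procedure and the algorithm use $\mathrm{poly}(|K|,d,n)$ arithmetic operations.*

*Proof.* Normalize $K$ as in Section 7. For each power of two $m\le t^2$, the function $\Phi_m$ is convex. Its feasible set has polynomial diameter and admits efficient projection. One Gaussian sample gives an unbiased subgradient with polynomially bounded second moment.

Projected stochastic subgradient descent and Markov's inequality therefore minimize all these functions to additive error $1/t\le\eta/\sqrt m$, with probability $0.99$, in polynomial time. Take $F$ as in Lemma 4. Choose the translates by farthest-point clustering of the projection of $K$ onto $F^\perp$, which loses a factor of at most two in the radius (Gonzalez, 1985).

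By Lemmas 3 and 4, these covers have $R\le C\eta\ell^{1/4}$, and Theorem 3 gives the error bound. The projections in Algorithm 1 are convex quadratic programs over polytopes with at most $|K|$ vertices. □

### 8.2. Recovering Cluster Centers

We return to the last step of private clustering. Suppose the cells $K_1,\dots,K_k$ of a partition and the cluster sizes $n_1,\dots,n_k$ are public. Neighboring datasets replace a point by another in the same cell. The *excess loss* of centers $o_1,\dots,o_k$ is their $k$-means loss on this partition minus that of the cluster means $\mu_j$. It equals $\sum_jn_j\|o_j-\mu_j\|^2$.

**Theorem 6.** *In this setting, assume that the cells are bounded, $\epsilon\le1$, and $\epsilon n_j\ge2$ for all $j$. Let*

$$\Xi=\sum_{j=1}^k\frac{\Psi(K_j,\epsilon n_j)^2}{\epsilon^2n_j},\qquad\ell=\log_2\big(\epsilon\max_jn_j\big).$$

*The least worst-case expected excess loss of an $\epsilon$-CDP algorithm lies between $c\,\ell^{-1/2}\,\Xi$ and $C\ell^{5/2}\,\Xi$.*

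*Proof.* For the upper bound, run Algorithm 1 in each cell and divide by $n_j$. A replacement affects only one run.

For the lower bound we may assume that the cells are finite. The risk vectors of $\epsilon$-CDP algorithms form a convex set. By separation, each cell has a prior on datasets under which every algorithm of finite risk has mean square error at least $\mathsf{Err}(K_j,n_j,\epsilon)^2$ for the sum. Draw the cells' datasets independently from these priors. With the other cells regarded as internal randomness, $n_jo_j$ is an $\epsilon$-CDP estimate of the sum in cell $j$. Sum over $j$ and apply Theorem 1. □

### 8.3. Sparse Data

**Theorem 7.** *Let $K$ be the set of $s$-sparse vectors in the unit ball of $\mathbb R^d$, where $1\le s\le d$, and let $t\ge2$. Then*

$$c\min\{t,\ \sqrt d,\ \sqrt t\,s^{1/4}\}\le\Psi(K,t)\le C\min\{t,\ \sqrt d,\ \sqrt t\,(s\ln(ed/s))^{1/4}\}.$$

*Proof.* The radius is always at most 1 and vanishes for $m>d$. This gives the first two upper bounds. Put $\kappa=s\ln(ed/s)$. For $r\le1$, the set $K$ has an $r$-net of size at most $e^{\kappa}(3/r)^s$. So at $m=at\sqrt\kappa$ with $a\ge1$, the radius is at most $3e^{1-a^2}$. This gives the third upper bound.

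For the lower bound take $m=\lfloor\min\{t^2,\ d/4,\ t\sqrt s/4\}\rfloor$. If $m=0$, use $\Psi\ge1$. Otherwise consider a cover by $N\le e^{s/16}$ translates of a subspace $F$ with $\dim F<m$. Let $P_F$ be the projection onto $F$. Each translate lies in $F\oplus\mathbb Ry$ for some unit vector $y\perp F$.

Let $x$ have uniformly random support of size $s$, with independent entries $\pm1/\sqrt s$ on it. The squared radius of the cover is at least

$$1-\mathbb E\|P_Fx\|^2-\mathbb E\max_y\langle x,y\rangle^2\ge\tfrac34-\mathbb E\max_y\langle x,y\rangle^2.$$

If $s<8$, then $N=1$ and the last expectation is $1/d\le1/4$. If $s\ge8$, use $\mathbb E\exp(s\langle x,y\rangle^2/4)\le\sqrt2$, which bounds the expectation by $(4/s)\ln(\sqrt2N)\le1/2$. In both cases the radius is at least $1/2$, so $\Psi\ge\sqrt m/2$. □

Up to logarithmic factors, the optimal additive loss for sparse 1-means under CDP is therefore $\min\{n,\ \sqrt s/\epsilon,\ d/(\epsilon^2n)\}$. This agrees with the rate of Ghazi et al. (2024) for approximate privacy. Here it follows from a covering calculation alone.
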